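# Averaging $n$-step Returns Reduces Worst-Case Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Compound returns, or weighted averages of $n$-step returns, are known to have lower variance than $n$-step returns with the same contraction modulus. Their standard error bounds under linear function approximation are identical, however, which suggests that averaging does nothing for bias. We show otherwise by computing the exact worst-case error of the temporal-difference (TD) fixed point for every compound return. Averaging never increases the worst-case squared bias and can divide it by nearly four, but it helps if and only if the return lengths satisfy a divisibility condition. We then find the return of least variance for each bias budget, provided the correlation between TD errors is below an explicit threshold. It is a unique mixture of a $\lambda$-return and the Monte Carlo return, which becomes a pure $\lambda$-return at the threshold. Finally, we prove that $\Theta(1/\epsilon)$ bootstraps are necessary and sufficient to come within a factor $1+\epsilon$ of the bias floor.

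## 1 Introduction

The target used by a TD method determines both how noisy its updates are and, under function approximation, where they converge. Daley, White, and Machado (2024) studied the first effect. Under a model of the TD-error covariances, they proved that a compound return has less variance than an $n$-step return with the same contraction modulus $\beta$. For the second effect, they gave one error bound that covers both returns, and noted that the fixed points themselves could differ. We ask whether averaging also improves the fixed point.

The best problem-independent guarantee that we know of says that the fixed-point error is at most $1/\sqrt{1-\beta^2}$ times the smallest error the features allow. This is a Pythagorean refinement of the bound of Tsitsiklis and Van Roy (1997), credited to Papavassiliou (see Tagorti & Scherrer, 2014). Sharper bounds depend on the particular chain and features (Yu & Bertsekas, 2010; Scherrer, 2010), and optimal factors have been studied for one-step data (Mou et al., 2020; Amortila et al., 2023). Duan and Wainwright (2022) analyze the statistical error of general weighted returns. Rowland et al. (2020) trade contraction and variance against a different bias, the one caused by off-policy data. To our knowledge, none of these works determines how the worst-case fixed point depends on the weights, or which weights best trade it against variance.

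We settle the first question completely. The worst-case squared bias of an $n$-step return is $\beta^2/(1-\beta^2)$, and that of any compound return lies between this value and $\beta^2/(4(1-\beta))$. We identify exactly which averages improve on the $n$-step return. The $\lambda$-return does, and we obtain its sharp approximation factor. The two-bootstrap Pilars tabulated by Daley, White, and Machado (2024) do not.

An exact formula for bias also makes the bias-variance trade-off a well-posed optimization problem over all weight sequences. We solve it for weakly correlated TD errors, and the gains can be large. With $\gamma=0.99$ and uncorrelated TD errors, the optimal return matches the worst-case bias of the 10-step return with one seventh of its variance.

## 2 Background

We consider on-policy prediction in a finite Markov reward process (MRP) with discount $\gamma\in(0,1)$. The transition matrix $P$ is irreducible and aperiodic, its stationary distribution is $d$, and the value function is $v_\pi=(I-\gamma P)^{-1}r$. Norms and inner products are weighted by $d$, so $\|P\|\le1$. We write $\Pi$ for the orthogonal projection onto the span of the features.

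The $n$-step return is $G^n_t=\sum_{i<n}\gamma^iR_{t+1+i}+\gamma^nv(S_{t+n})$, and $G_t^\infty$ is the Monte Carlo return. By a *return* we mean any average
$$G^c_t=c_\infty G^\infty_t+\sum_{n\ge1}c_nG^n_t$$
whose weights are nonnegative and sum to one. Its *bootstrap lengths* are the finite $n$ with $c_n>0$. Its contraction modulus is $\beta=\sum_nc_n\gamma^n$. The $\lambda$-return has $c_n=(1-\lambda)\lambda^{n-1}$.

Let $T_cv$ be the expectation of $G_t^c$ given the initial state. The TD fixed point $\hat v$ is the unique solution of $\hat v=\Pi T_c\hat v$. We define the *worst-case squared bias*, or simply the *bias*, of a return as
$$B(c)=\sup\frac{\|\hat v-\Pi v_\pi\|^2}{\|v_\pi-\Pi v_\pi\|^2},$$
where the supremum is over all MRPs and features with $\Pi v_\pi\ne v_\pi$. By the Pythagorean theorem, $\sqrt{1+B(c)}$ is the smallest constant for which
$$\|\hat v-v_\pi\|\le\sqrt{1+B(c)}\;\|\Pi v_\pi-v_\pi\|$$
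always holds.

In terms of the TD errors $\delta_t$, we have $G^c_t-v(S_t)=\sum_{i\ge0}\gamma^ih_i\delta_{t+i}$ with $h_i=c_\infty+\sum_{n>i}c_n$. Extending Konidaris et al. (2011), Daley, White, and Machado (2024) assume that TD errors have a common variance $\kappa$ and a common correlation $\rho\in[0,1]$. The variance of the return is then $\kappa V_\rho(c)$, where
$$V_\rho(c)=(1-\rho)\sum_{i\ge0}\gamma^{2i}h_i^2+\rho\left(\frac{1-\beta}{1-\gamma}\right)^2. \tag{1}$$
At $v=v_\pi$ the TD errors are martingale differences, so $\kappa V_0(c)$ with $\kappa=\mathbb E[\delta_t^2]$ is exactly the $d$-averaged conditional variance in every MRP. Only Section 3.4 uses Equation (1).

## 3 Bias Analysis

We begin with an exact formula for the bias (Section 3.1) and use it to compare returns of equal contraction modulus (Section 3.2). We then specialize to $\lambda$-returns (Section 3.3), which prepares us to optimize bias and variance jointly (Section 3.4).

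### 3.1 Characterizing Compound-Return Bias

Associate with each return its *symbol*
$$F(w)=1-\sum_{n\ge1}c_n\gamma^nw^n=(1-\gamma w)\sum_{i\ge0}\gamma^ih_iw^i,\qquad |w|\le1. \tag{2}$$
Then $F(0)=1$, $F(1)=1-\beta$, and $v-T_cv=F(P)(v-v_\pi)$.

Rescaling an update changes its contraction rate without moving its fixed point. An error bound should therefore use the best rescaling, an idea that appears in the average-cost analysis of Tsitsiklis and Van Roy (1999). Accordingly, we define the *relaxed modulus*
$$q(c)=\min_{\alpha\in\mathbb R}\;\max_{|w|=1}|1-\alpha F(w)|.$$
This is the sine of an operator angle in the sense of Gustafson (1968). Taking $\alpha=1$ shows that $q(c)\le\beta$.

**Theorem 3.1 (Exact bias).** *Every return satisfies*
$$B(c)=\frac{q(c)^2}{1-q(c)^2}.$$
*The supremum defining $B(c)$ is unchanged if only one feature is allowed.*

*Proof.* See Appendix A.1. ∎

### 3.2 The Bias-Reduction Property

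For $\beta>0$, let $\tau(c)=\sum_n(c_n\gamma^n/\beta)^2\in(0,1]$. Its reciprocal can be read as an effective number of bootstraps. Define
$$E(\beta,\tau)=\frac{\beta^2}{4(1-\beta)}\cdot\frac{(1+\tau)^2}{1+\beta\tau}.$$
This increases with $\tau$, from the *floor* $E(\beta,0)=\beta^2/(4(1-\beta))$ to $E(\beta,1)=\beta^2/(1-\beta^2)$.

**Theorem 3.2 (Bias-reduction property).** *Every return with contraction modulus $\beta>0$ satisfies*
$$E(\beta,\tau(c))\le B(c)\le\frac{\beta^2}{1-\beta^2}.$$
*The upper bound is an equality if and only if all bootstrap lengths leave the same nonzero remainder modulo some integer $L\ge2$.*

*Proof.* See Appendix A.2. ∎

An $n$-step return meets the equality condition with $L=n+1$. It is thus as biased as any return of its modulus can be. In contrast, including two consecutive lengths always gives a strict improvement. The condition reflects resonance: if all lengths agree modulo $L$, then every bootstrap lands on the same phase of a cycle of period $L$, and averaging has no effect there.

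### 3.3 Case Study: $\lambda$-returns

It will be useful to treat $\lambda$-returns within the larger family of *mixed returns*
$$(1-\eta)G^\lambda_t+\eta G^\infty_t,\qquad\lambda,\eta\in[0,1).$$
Their TD-error weights are $h_i=\eta+(1-\eta)\lambda^i$, so they can be implemented with two eligibility traces.

**Proposition 3.3 (Bias of mixed returns).** *Let $x=\gamma\lambda$ and $y=\gamma-\eta(\gamma-x)$. The mixed return has*
$$q=\frac{y-x}{1-xy},\qquad B=\frac{(y-x)^2}{(1-x^2)(1-y^2)}=\frac{\beta^2}{(1-\beta)(1+x)(1+y)}.$$
*In particular, the TD($\lambda$) fixed point satisfies*
$$\|\hat v-v_\pi\|\le\frac{1-\gamma^2\lambda}{\sqrt{(1-\gamma^2)(1-\gamma^2\lambda^2)}}\;\|\Pi v_\pi-v_\pi\|,$$
*and this constant cannot be improved.*

*Proof.* See Appendix A.3. ∎

This constant is strictly below the classical $1/\sqrt{1-\beta^2}$ for all $\lambda\in(0,1)$. The bias of the $\lambda$-return exceeds the floor only by the factor $4/((1+\gamma)(1+\gamma\lambda))$. For instance, when $\gamma=0.99$, the 10-step return has bias $4.49$. The $\lambda$-return with the same modulus has bias $2.27$, and the floor is $2.14$.

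As $\gamma\to1$, returns are naturally paired by their center of mass, $\sum_kkc_k$. In this limit, exponential weights are the unique best choice.

**Proposition 3.4 (Long-horizon optimality).** *Fix weights with $c_\infty=0$ and center of mass $n<\infty$. Then*
$$\liminf_{\gamma\to1}\,(1-\gamma)B(c)\ge\frac1{4n-2},$$
*with equality if and only if $c$ is the $\lambda$-return with $\lambda=1-1/n$.*

*Proof.* See Appendix A.4. ∎

The corresponding limit for the $n$-step return is $1/(2n)$.

### 3.4 The Bias-Variance Frontier

We now minimize variance over all returns, subject to a bias budget $B_0$. Budgets of at least $\gamma^2/(1-\gamma^2)$ admit the 1-step return, which has the least variance of all. We therefore take $0<B_0<\gamma^2/(1-\gamma^2)$ and set
$$q=\sqrt{\frac{B_0}{1+B_0}},\qquad x_0=\frac{\gamma-q}{1-\gamma q},\qquad\lambda_0=\frac{x_0}{\gamma}.$$
For $x\in[0,x_0]$, let $c^x$ be the mixed return with
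$$\lambda=\frac x\gamma,\qquad\eta=\frac{\gamma-y}{\gamma-x},\qquad\text{where } y=\frac{q+x}{1+qx}.$$
By Proposition 3.3, every $c^x$ has bias exactly $B_0$. The endpoint $c^{x_0}$ is the pure $\lambda_0$-return. Finally, define
$$\Lambda_\rho(x)=\frac{1-\rho}{(1-\gamma x)^2}\left[\frac{(1-\gamma q)^2(x_0-x)^2}{1-\gamma^2}-x(x+q)\right]+\rho\left(\frac{1-q}{1-\gamma}\right)^2$$
and
$$\rho_*=\frac{\gamma x_0(1-x_0)}{1+x_0-2\gamma x_0^2}\in(0,1).$$

**Theorem 3.5 (Optimal returns).** *Consider all returns $c$ with $B(c)\le B_0$.*

1. *If $0\le\rho\le\rho_*$, then $\Lambda_\rho$ has a unique root $x\in(0,x_0]$, and $c^x$ is the unique minimizer of $V_\rho$. It is the pure $\lambda_0$-return if and only if $\rho=\rho_*$.*
2. *If $\rho>\rho_*$, then the $\lambda_0$-return minimizes $V_\rho$ up to a factor of $4/(1+\gamma\lambda_0)^2$.*
3. *If $c$ has the same contraction modulus as the $\lambda_0$-return, then for every $\rho$,*
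$$V_\rho(c)\ge V_\rho(c^{x_0})+(1-\rho)\sum_{i\ge0}\gamma^{2i}(h_i-\lambda_0^i)^2.$$

*Proof.* See Appendix A.5. ∎

Finding the root in part 1 only requires solving a quadratic equation. Table 1 gives an example, for which $\rho_*\approx0.30$.

**Table 1.** Returns with equal bias when $\gamma=0.99$, evaluated from the formulas above.

| Return | Bias $B$ | Variance $V_0$ | Modulus $\beta$ |
|---|---|---|---|
| 10-step | 4.49 | 9.15 | 0.904 |
| $\lambda=0.826$ | 4.49 | 3.02 | 0.945 |
| Optimal for $\rho=0$: $\lambda=0.197$, $\eta=0.070$ | 4.49 | 1.30 | 0.919 |

Daley, White, and Machado (2024) suggested that the $\lambda$-return might be improved by weights that fall quickly at first and have a longer tail (see also Daley, Machado, & White, 2024). Part 1 confirms this for $\rho<\rho_*$ and identifies the best such weights as an exponential plus a constant. Part 3 shows that the improvement is impossible if the contraction modulus is held fixed. At a given modulus, every return with less variance than the $\lambda$-return has strictly more bias.

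## 4 Sparse Returns

With experience replay, each bootstrap costs a network evaluation. Daley, White, and Machado (2024) therefore proposed Pilars, which imitate the $\lambda$-return using only two lengths $n_1<n_2$. By Theorem 3.2, such an average reduces the bias **if and only if $n_2-n_1$ divides $n_1$**. All nine Pilars in their reference table have $n_2>2n_1$. These returns reduce variance, but have exactly the bias of the $n$-step returns they replace.

Other pairs of lengths do help, although approaching the floor takes more bootstraps. Given a probability vector $p=(p_1,\dots,p_k)$ and an integer spacing $\ell\ge1$, let $c^{p,\ell}$ be the return with $c_{j\ell}\propto p_j\gamma^{-j\ell}$ and no other weights. The spacing tunes the modulus: increasing $\ell$ by one multiplies $\beta$ by a factor in $[\gamma^k,\gamma]$.

**Theorem 4.1 (Cost of sparsity).** *In each statement, $\beta>0$ is the modulus of the return in question.*

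1. *Every return with at most $k$ bootstrap lengths has $B\ge(1+1/k)\,E(\beta,0)$.*
2. *There is an absolute constant $C$ such that, for each $k$, some $p=(p_1,\dots,p_k)$ satisfies $B(c^{p,\ell})\le(1+C/k)\,E(\beta,0)$ for all $\gamma$ and $\ell$.*
3. *For $p=(2/3,1/3)$, we have $B(c^{p,\ell})\le E(\beta,7/9)$, which is at most $8/9$ of $\beta^2/(1-\beta^2)$.*

*Proof.* See Appendix A.6. ∎

The number of bootstraps needed thus depends only on the desired accuracy, and not on the discount or on how far ahead the return looks.

## 5 Conclusion

Returns with equal contraction moduli can have different worst-case fixed points, and $n$-step returns are the worst among them. Exponential weights capture nearly all of the available improvement when $\gamma\lambda$ is close to one. When TD errors are weakly correlated, the best trade-off between bias and variance comes from mixing a $\lambda$-return with the Monte Carlo return.

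These results compare worst cases, which we approach using nearly periodic chains. They do not order returns within each MRP, and we have run no experiments. The variance in Theorem 3.5 is that of a single target, so it omits correlations between overlapping targets. For $\rho>\rho_*$, we have located the frontier only up to the factor in part 2 of that theorem. Finding it exactly, and finding the optimal weights under a mixing assumption, remain open.

## A Proofs

Let $\mathbb T$ be the unit circle, and let $D[m,M]$ be the closed complex disc whose diameter is the real interval $[m,M]$. We use three classical results.

- **Von Neumann's inequality.** If $\|P\|\le1$ on a Hilbert space and $g$ is a power series with absolutely summable coefficients, then $\|g(P)\|\le\max_{\mathbb T}|g|$.
- **Danskin's theorem.** If $f$ and $\partial_\alpha f$ are continuous on $\mathbb R\times\mathbb T$, then the right and left derivatives of $\max_wf(\alpha,w)$ are, respectively, the largest and smallest values of $\partial_\alpha f$ over the maximizing $w$.
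- **Herglotz's theorem.** A nonnegative harmonic function on the open unit disc equals $\int_{\mathbb T}\frac{1-|z|^2}{|w-z|^2}\,d\nu(w)$ for some finite positive measure $\nu$.

### A.1 Proof of Theorem 3.1

**Upper bound.** Let $\alpha_*$ attain $q=q(c)$, and let $e=\hat v-v_\pi$. The fixed-point equation says that $\Pi F(P)e=0$. By von Neumann's inequality,
$$\|\Pi e\|=\|\Pi(I-\alpha_*F(P))e\|\le q\|e\|.$$
Now $\Pi e=\hat v-\Pi v_\pi$ and $\|e\|^2=\|\Pi e\|^2+\|v_\pi-\Pi v_\pi\|^2$. Rearranging gives $B(c)\le q^2/(1-q^2)$.

**Lower bound.** We may assume $q>0$. Apply Danskin's theorem to $f=|1-\alpha F(w)|^2$ at the minimizer $\alpha_*$. There is a maximizing $w$ with $\partial_\alpha f\ge0$ and one with $\partial_\alpha f\le0$. Some probability measure $\mu$ on these points therefore has $\int\partial_\alpha f\,d\mu=0$. By convexity in $\alpha$,
$$q^2=\min_\alpha\int|1-\alpha F|^2d\mu=1-\frac{(\int\operatorname{Re}F\,d\mu)^2}{\int|F|^2d\mu}. \tag{3}$$
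Since $F$ has real coefficients, we can make $\mu$ invariant under conjugation without changing this value. The right side is continuous in the locations of the atoms within the closed unit disc, where $|F|\ge1-\beta$. Move the atoms, in conjugate pairs, to nearby $N$th roots of unity, and call the resulting measure $\mu_N$.

Consider the chain on $\mathbb Z_N$ that stays put with probability $\xi\in(0,1)$ and otherwise moves from $j$ to $j+1$. It is irreducible and aperiodic, and $d$ is uniform. The functions $j\mapsto\zeta^j$ with $\zeta^N=1$ are orthonormal eigenvectors, with eigenvalues $\xi+(1-\xi)\zeta$. Hence $e(j)=\sum_\zeta\sqrt{\mu_N(\{\zeta\})}\,\zeta^j$ is a real unit vector, and
$$t^2:=\min_\alpha\|e-\alpha F(P)e\|^2=\min_\alpha\int\big|1-\alpha F(\xi+(1-\xi)\zeta)\big|^2d\mu_N(\zeta).$$
By continuity in Equation (3), $t\to q$ as $N\to\infty$ and $\xi\to0$.

Use the minimizing residual $\phi=e-\alpha F(P)e$ as the only feature. It is orthogonal to $F(P)e$, so $\Pi F(P)e=0$ and $\Pi e=\phi$. Choose the rewards $r=-(I-\gamma P)e$, so that $v_\pi=-e$. Then $\hat v=0$, and the ratio defining $B(c)$ equals $t^2/(1-t^2)$. ∎

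We will often use the theorem in geometric form. For $t<1$, the inequality $|1-\alpha F|\le t$ on $\mathbb T$ forces $\alpha>0$ and says that $F(\mathbb T)\subset D[(1-t)/\alpha,(1+t)/\alpha]$. Consequently,
$$B(c)=\min\left\{\frac{(M-m)^2}{4Mm}:\ 0<m\le M,\ F(\mathbb T)\subset D[m,M]\right\}. \tag{4}$$
The objective is an increasing function of $M/m$. By the maximum principle, any such disc contains $F(w)$ for all $|w|\le1$. In particular, $m\le1-\beta$ and $M\ge1$.

### A.2 Proof of Theorem 3.2

Write $F=1-\beta\psi$. The coefficients of $\psi$ form a probability distribution on the bootstrap lengths. The upper bound follows from $q\le\beta$.

**Lower bound.** Take a disc in Equation (4), and let $z=(m+M)/2$. Averaging $|F-z|^2\le(M-m)^2/4$ over $\mathbb T$ and applying Parseval's identity gives $(1-z)^2+\tau\beta^2\le(M-m)^2/4$. Equivalently, $(1-m)(M-1)\ge\tau\beta^2$. With $a=1-m\in[\beta,1)$, this yields
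$$\frac Mm\ge\frac{1+\tau\beta^2/a}{1-a}.$$
The derivative of the right side is $(1-\tau\beta^2/a^2+2\tau\beta^2/a)/(1-a)^2$, which is positive for $a\ge\beta$. Thus $M/m\ge(1+\tau\beta)/(1-\beta)$, and Equation (4) gives $B\ge E(\beta,\tau)$.

**The remainder condition implies equality.** Suppose all lengths are congruent to $j\not\equiv0\pmod L$. On the $L$th roots of unity, $\psi(\zeta)=\zeta^j$ has modulus one and mean zero. Let $\mu$ be $\beta$ times the point mass at $1$, plus $1-\beta$ times the uniform measure on these roots. Then $\int\psi\,d\mu=\beta$, so $\int F\,d\mu=\int|F|^2d\mu=1-\beta^2$. For every $\alpha$,
$$\int|1-\alpha F|^2d\mu=\beta^2+(1-\beta^2)(1-\alpha)^2\ge\beta^2.$$
Hence $q=\beta$.

**Otherwise the inequality is strict.** If the remainder condition fails, there are at least two lengths. At $\alpha=1$, the maximizers of $|1-\alpha F|^2=\beta^2|\psi|^2$ are the points with $|\psi(w)|=1$. At such a point, equality in the triangle inequality forces $w^n=\psi(w)$ for every length $n$. So $w$ is a root of unity, of order $L$ say, and all lengths agree modulo $L$. Their common remainder must be zero, which gives $\psi(w)=1$.

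At every maximizer, therefore, $\partial_\alpha|1-\alpha F|^2=-2\beta(1-\beta)<0$. By Danskin's theorem, slightly increasing $\alpha$ lowers the maximum, so $q<\beta$. ∎

### A.3 Proof of Proposition 3.3

The symbol of the mixed return is
$$F(w)=\eta+(1-\eta)\frac{1-\gamma w}{1-xw}=\frac{1-yw}{1-xw}=1-(y-x)\sum_{n\ge1}x^{n-1}w^n.$$
Put $t=(y-x)/(1-xy)$, so that $y=(t+x)/(1+tx)$. Then
$$F=\frac{1-tu}{1+tx},\qquad u(w)=\frac{w-x}{1-xw}. \tag{5}$$
Since $|u|=1$ on $\mathbb T$, choosing $\alpha=1+tx$ shows that $q\le t$. Thus
$$B\le\frac{t^2}{1-t^2}=\frac{(y-x)^2}{(1-x^2)(1-y^2)}.$$
The series also gives $\beta=(y-x)/(1-x)$ and $\tau=(1-x)/(1+x)$, whence
$$E(\beta,\tau)=\frac{\beta^2}{(1-\beta)(1+x)(1+y)}=\frac{(y-x)^2}{(1-x^2)(1-y^2)}.$$
Theorem 3.2 now forces equality throughout. For TD($\lambda$), set $y=\gamma$ and use $1+B=(1-xy)^2/((1-x^2)(1-y^2))$. ∎

### A.4 Proof of Proposition 3.4

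Let $g(z)=\sum_kc_kz^k$. Then $F(w)=1-g(\gamma w)$, and $(1-\beta)/(1-\gamma)\to n$. Denote the limit inferior by $b$, which we may assume is finite. Choose $\gamma_j\to1$ along which it is attained, and optimal discs $D[m_j,M_j]$ in Equation (4). Passing to a subsequence, assume $M_j\to M\in[1,\infty]$. Since $m_j\le1-\beta\le M_j$,
$$B\ge\frac{(M_j-(1-\beta))^2}{4M_j(1-\beta)},\qquad\text{so}\qquad b\ge\frac M{4n}.$$
In particular, $M$ is finite.

Every $\zeta\in D[m_j,M_j]$ satisfies $\operatorname{Re}(1/\zeta)\ge1/M_j$. This applies to $\zeta=1-g(z)$ whenever $|z|\le\gamma_j$. In the limit, the harmonic function
$$U(z)=\operatorname{Re}\frac1{1-g(z)}-\frac1M$$
is therefore nonnegative for $|z|<1$. Its Herglotz measure $\nu$ has total mass $U(0)=1-1/M$. By dominated convergence,
$$2\nu(\{1\})=\lim_{t\uparrow1}(1-t)U(t)=\frac1n.$$
Thus $1-1/M\ge1/(2n)$. This gives $M\ge2n/(2n-1)$ and $b\ge1/(4n-2)$.

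If equality holds, then $\nu$ is a point mass of size $1/(2n)$ at $1$. An analytic function is determined by its real part and its value at zero, so
$$\frac1{1-g(z)}=1-\frac1{2n}+\frac1{2n}\cdot\frac{1+z}{1-z}=\frac{1-\lambda z}{1-z},\qquad\lambda=1-\frac1n.$$
Hence $g(z)=(1-\lambda)z/(1-\lambda z)$, which describes the $\lambda$-return. Conversely, for this return Proposition 3.3 gives $(1-\gamma)B\to(1-\lambda)/(2(1+\lambda))=1/(4n-2)$. ∎

### A.5 Proof of Theorem 3.5

If $B(c)\le B_0$, then by Theorem 3.1 there is a $z>0$ with
$$|F-z|\le qz\quad\text{on }\mathbb T. \tag{6}$$
By Equation (5), the symbol of $c^x$ is $F_x=z_x(1-qu)$, where $z_x=1/(1+qx)$. Write $h_i^x$ for its TD-error weights. All three parts follow from one inequality.

**Lemma A.1.** *For every $x\in[0,x_0]$ and $\rho\in[0,1]$,*
$$V_\rho(c)-V_\rho(c^x)\ge(1-\rho)\sum_{i\ge0}\gamma^{2i}(h_i-h^x_i)^2+2z_x(z-z_x)\Lambda_\rho(x).$$

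*Proof.* Both sides are affine in $\rho$, so it suffices to check the endpoints.

**Case $\rho=1$.** Equation (6) gives $1-\beta=F(1)\ge(1-q)z$, while $F_x(1)=(1-q)z_x$. The claim follows from $z^2-z_x^2\ge2z_x(z-z_x)$.

**Case $\rho=0$.** Let $\omega$ be the probability measure on $\mathbb T$ with density $(1-\gamma^2)/|1-\gamma w|^2$ relative to the uniform measure. This is a Poisson kernel, so $\int g\,d\omega=g(\gamma)$ whenever $g$ is analytic in the disc and continuous on its closure. By Equation (2) and Parseval's identity,
$$\int|F|^2d\omega=(1-\gamma^2)V_0(c).$$
Likewise, $\Delta=F-F_x$ satisfies $\int|\Delta|^2d\omega=(1-\gamma^2)\sum_i\gamma^{2i}(h_i-h_i^x)^2$. Expanding the square gives
$$\int\big(|F|^2-|F_x|^2-|\Delta|^2\big)d\omega=2z_x\left[\Delta(\gamma)-q\int\operatorname{Re}(\bar u\Delta)\,d\omega\right]. \tag{7}$$
It remains to show that the bracket is at least $(z-z_x)(1-\gamma^2)\Lambda_0(x)$.

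We do this with an explicit multiplier for the constraint (6). Define
$$K(w)=\frac{\gamma|1-xw|^2}{(1-\gamma x)^2},\qquad\text{so that}\qquad K\bar u=\frac{\gamma(1-xw)^2}{w(1-\gamma x)^2}\quad\text{on }\mathbb T.$$
Because $\Delta(0)=0$, the function $K\bar u\Delta$ extends analytically to the disc, and its value at $\gamma$ is $\Delta(\gamma)$. The bracket in Equation (7) therefore equals
$$\int(K-q)\operatorname{Re}(\bar u\Delta)\,d\omega.$$

The factor $K-q$ is nonnegative, since
$$K\ge\frac{\gamma(1-x)^2}{(1-\gamma x)^2}=\frac{\gamma-x}{1-\gamma x}+\frac{x(1-\gamma)^2}{(1-\gamma x)^2}\ge\frac{\gamma-x_0}{1-\gamma x_0}=q.$$
For the other factor, Equation (6) gives
$$\operatorname{Re}(\bar u\Delta)=\operatorname{Re}\big(\bar u(F-z)\big)+(z-z_x)\operatorname{Re}u+qz_x\ge(z-z_x)(\operatorname{Re}u-q).$$
So the bracket is at least $(z-z_x)J$, where $J=\int(K-q)(\operatorname{Re}u-q)\,d\omega$.

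To evaluate $J$, note that $Ku=\gamma(w-2x+x^2\bar w)/(1-\gamma x)^2$ and $\int w\,d\omega=\int\bar w\,d\omega=\gamma$. Therefore
$$\int Ku\,d\omega=\frac{\gamma(\gamma-2x+\gamma x^2)}{(1-\gamma x)^2},\quad\int K\,d\omega=\frac{\gamma(1-2\gamma x+x^2)}{(1-\gamma x)^2},\quad\int u\,d\omega=\frac{\gamma-x}{1-\gamma x}.$$
The first numerator equals $(\gamma-x)^2-(1-\gamma^2)x^2$, and the second equals $(\gamma-x)(1-\gamma x)+(1-\gamma^2)x$. Substituting,
$$(1-\gamma x)^2J=\big(\gamma-x-q(1-\gamma x)\big)^2-(1-\gamma^2)x(x+q).$$
Finally, $\gamma-x-q(1-\gamma x)=(1-\gamma q)(x_0-x)$, so $J=(1-\gamma^2)\Lambda_0(x)$. ∎

**Part 1.** Substituting $q=(\gamma-x_0)/(1-\gamma x_0)$ gives
$$\Lambda_\rho(x_0)=\frac{1+x_0}{(1-\gamma x_0)^3}\Big[\rho(1+x_0)(1-\gamma x_0)-(1-\rho)\gamma x_0(1-x_0)\Big],$$
which has the sign of $\rho-\rho_*$. Since $\Lambda_\rho(0)>0$, there is a root $x\in(0,x_0]$ whenever $\rho\le\rho_*$. At any root, Lemma A.1 shows that $c^x$ is the unique minimizer, because $\rho<1$ and the weights $h_i$ determine $c$. Distinct values of $x$ give distinct returns, so the root is unique. It equals $x_0$ exactly when $\rho=\rho_*$.

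**Part 2.** The disc in Equation (6) contains $F(0)=1$, so $z\ge1/(1+q)$. Hence
$$\frac{V_1(c)}{V_1(c^{x_0})}\ge\left(\frac z{z_{x_0}}\right)^2\ge\left(\frac{1+qx_0}{1+q}\right)^2\ge\left(\frac{1+x_0}2\right)^2.$$
Part 1 gives $V_{\rho_*}(c)\ge V_{\rho_*}(c^{x_0})$. For $\rho>\rho_*$, the function $V_\rho$ is a convex combination of $V_{\rho_*}$ and $V_1$, and the claim follows.

**Part 3.** Equal moduli imply $(1-q)z\le F(1)=(1-q)z_{x_0}$, so $z\le z_{x_0}$. As $\Lambda_0(x_0)<0$, the last term in Lemma A.1 is nonnegative for $\rho=0$ and $x=x_0$. This proves the claim for $\rho=0$. The two returns have the same $V_1$, which extends it to all $\rho$. ∎

### A.6 Proof of Theorem 4.1

**Part 1.** The Cauchy–Schwarz inequality gives $\tau\ge1/k$. Now apply Theorem 3.2 and $E(\beta,\tau)\ge(1+\tau)E(\beta,0)$.

For the other parts, let $\psi_p(w)=\sum_jp_jw^j$. The symbol of $c^{p,\ell}$ is $1-\beta\psi_p(w^\ell)$. Using the disc $D[1-\beta,1+\beta t]$ in Equation (4) shows that, for $t\ge0$,
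$$\psi_p(\mathbb T)\subset D[-t,1]\quad\Longrightarrow\quad B(c^{p,\ell})\le E(\beta,t)\le(1+t)^2E(\beta,0). \tag{8}$$

**Part 2.** We construct a compactly supported distribution whose characteristic function stays in $D[0,1]=\{\zeta:\operatorname{Re}\zeta\ge|\zeta|^2\}$, and then discretize it. Write $\hat f(\theta)=\int f(s)e^{i\theta s}ds$.

Start with the density $f_0(s)=\frac12e^{-s}+e^{-2s}$ on $s\ge0$. Its transform is the average of $\varphi_1=1/(1-i\theta)$ and $\varphi_2=2/(2-i\theta)$. Since $\operatorname{Re}\varphi_j=|\varphi_j|^2$,
$$\operatorname{Re}\hat f_0-|\hat f_0|^2=\frac{|\varphi_1-\varphi_2|^2}4=\frac{\theta^2}{4(1+\theta^2)(4+\theta^2)}\ge\frac{\min(\theta^2,\theta^{-2})}{40}. \tag{9}$$

To remove the tail, fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1]$ and equals one on $[0,\infty)$. Also fix a smooth density $b$ supported in $(0,1)$. For $R\ge2$, define
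$$g(s)=m_Rb(s)-\chi(s-R)f_0(s),$$
with $m_R>0$ chosen so that $\int g=0$. Then $f=f_0+g$ is a bounded density supported in $[0,R]$. The function $g$ is smooth on $\mathbb R$, and $\varepsilon=\int\big((1+s^2)|g|+|g''|\big)ds$ tends to zero as $R\to\infty$. Integration by parts and $\int g=0$ give
$$|\hat g|\le\varepsilon\theta^{-2},\qquad|\hat g|\le\varepsilon|\theta|,\qquad|\operatorname{Re}\hat g|\le\varepsilon\theta^2.$$

Replacing $f_0$ by $f$ changes the left side of Equation (9) by
$$\operatorname{Re}\hat g-2\operatorname{Re}\big(\overline{\hat f_0}\,\hat g\big)-|\hat g|^2=-\operatorname{Re}\hat g+2\operatorname{Re}\big((1-\overline{\hat f_0})\hat g\big)-|\hat g|^2.$$
Use the first form for $|\theta|\ge1$. For $|\theta|\le1$, use the second form and $|1-\hat f_0|\le|\theta|$. In both cases, the change is at most $(3\varepsilon+\varepsilon^2)\min(\theta^2,\theta^{-2})$ in magnitude. We can therefore fix $R$ so that $\hat f(\mathbb R)\subset D[0,1]$. Put $C_0=R\|f\|_\infty$.

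Next, let $X$ have density $f$, let $Y=kX/R$, and let $H(s)=\max(0,1-|s|)$. The numbers $a_j=\mathbb E[H(Y-j)]$ form a distribution on $\{0,\dots,k\}$. The density of $Y$ is at most $C_0/k$, so $a_0\le C_0/(2k)$.

The function $s\mapsto\sum_{j\in\mathbb Z}H(s-j)e^{i\theta(j-s)}$ is continuous and 1-periodic. Its Fourier coefficients are $\hat H(\theta+2\pi l)$ for $l\in\mathbb Z$, where $\hat H(\theta)=\sin^2(\theta/2)/(\theta/2)^2$. They are nonnegative and summable, and evaluating the series at $s=0$ shows that they sum to one. Evaluating it at $s=Y$, multiplying by $e^{i\theta Y}$, and taking expectations gives
$$\sum_{j=0}^ka_je^{ij\theta}=\sum_{l\in\mathbb Z}\hat H(\theta+2\pi l)\,\hat f\!\left(\frac{k(\theta+2\pi l)}R\right).$$
This is a convex combination of points of $D[0,1]$, so it lies in $D[0,1]$.

If $k\ge C_0$, take $p_j=a_j/(1-a_0)$ for $j=1,\dots,k$. Then $\psi_p(\mathbb T)\subset D[-t,1]$ with $t=a_0/(1-a_0)\le C_0/k\le1$. Equation (8) gives the claim with $C=3C_0$. If $k<C_0$, any $p$ works, because $B\le E(\beta,1)\le4E(\beta,0)$.

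**Part 3.** For $p=(2/3,1/3)$ and $w=e^{i\theta}$,
$$|9\psi_p(w)-1|^2=|3w^2+6w-1|^2=64-12(1-\cos\theta)^2\le64.$$
Thus $\psi_p(\mathbb T)\subset D[-7/9,1]$, and Equation (8) applies. Finally,
$$\frac{E(\beta,7/9)}{E(\beta,1)}=\frac{64(1+\beta)}{81+63\beta}\le\frac89.\qquad∎$$
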